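# A Short Proof that Local Minima of Strictly Increasing Functionals on Decomposable Sets are Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno proved that, on a suitably topologized decomposable set over a σ-finite non-atomic measure space, every local minimum with finite value of a strictly increasing functional of an integrand is both global and pointwise. We prove the two assertions together, in a few lines and from the definitions alone. The same argument gives his theorem on strict local minima of increasing functionals, with a sharper pointwise conclusion.

**Mathematics Subject Classification (2020):** Primary 49K27; Secondary 28A20, 28A25.

**Key words:** Decomposable set, increasing functional, local minimum, non-atomic measure.

Giner [3] established a local-to-global principle for minima of integral functionals on decomposable sets over a σ-finite non-atomic measure space. Bonanno [1] showed that strict monotonicity is the only property of the integral that this principle needs. The related question of interchanging global minimization with an integral or a monotone functional is treated in [5, Theorem 14.60] and [2].

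The proof in [1] has three stages: a recursive construction of sets of small measure, an argument by contradiction for global minimality, and a second argument by contradiction for pointwise minimality. This note replaces them with one direct argument. Pointwise minimality is obtained first, from an inequality $m\ge 2m$ for a single infimum, and global minimality is then immediate. Theorem 1 below is the main theorem of [1] at full strength, and Theorem 2 contains its companion on strict minima.

The setting is that of [1]. Let $(T,\mathcal F,\mu)$ be a σ-finite measure space with $\mu(T)>0$. It is assumed to be non-atomic: each measurable set of positive measure is the disjoint union of two such sets. Let $E$ be a real separable Banach space, let $X$ be a non-empty set of measurable functions $T\to E$, and let $M$ be the set of all measurable functions $T\to\overline{\mathbb R}$. Functions that agree almost everywhere (a.e.) are identified. Once $u,v\in X$ are fixed, we write

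$$u_B=1_Bv+1_{T\setminus B}u\qquad(B\in\mathcal F).$$

The set $X$ is assumed to be *decomposable*, that is, to contain every such $u_B$. It carries a topology with the following property:

**(C)** for all $u,v\in X$ and $B_n\in\mathcal F$, if $\mu(B_n)\to0$, then $u_{B_n}\to u$.

DEFINITION 1. We call $J:M\to\overline{\mathbb R}$ *increasing* when $\alpha\le\beta$ a.e. implies $J(\alpha)\le J(\beta)$.

DEFINITION 2. We call an increasing $J$ *strictly increasing* when $J(\alpha)<J(\beta)$ holds whenever $J(\beta)$ is finite, $\alpha\le\beta$ a.e., and $\alpha<\beta$ on a set of positive measure.

Let $f:T\times E\to\overline{\mathbb R}$ be such that $f_u:=f(\cdot,u(\cdot))$ lies in $M$ for all $u\in X$, and set $J_f(u)=J(f_u)$. Note that $f_{u_B}$ equals $f_v$ on $B$ and $f_u$ off $B$.

A point $u\in X$ is a *local minimum* of $J_f$ if it has a neighborhood $U$ with $J_f(u)\le J_f(w)$ for all $w\in U$. The minimum is *strict* if this inequality is strict for $w\ne u$, and *global* if one can take $U=X$. Lastly, for $A\in\mathcal F$, let $\mathcal F^+(A)$ be the family of measurable subsets of $A$ that have positive measure.

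THEOREM 1 (Bonanno). *Suppose that $J$ is strictly increasing and that $u$ is a local minimum of $J_f$ with $J_f(u)\in\mathbb R$. Then every $v\in X$ satisfies*

$$f(t,u(t))\le f(t,v(t))\ \text{ a.e. in }T\qquad\text{and}\qquad J_f(u)\le J_f(v).$$

*Proof.* Let $U$ be a neighborhood of $u$ on which $J_f\ge J_f(u)$. Fix $v\in X$ and let $A=\{f_v<f_u\}$. For $B\in\mathcal F^+(A)$, Definition 2 gives $J_f(u_B)<J_f(u)$, so

$$u_B\notin U\quad\text{for all }B\in\mathcal F^+(A).\tag{1}$$

Let $m=\inf\{\mu(B):B\in\mathcal F^+(A)\}$, where $\inf\emptyset=+\infty$. By (1) and (C), no sequence in $\mathcal F^+(A)$ has measures tending to zero, so $m>0$. Each member of $\mathcal F^+(A)$ is the disjoint union of two members, so $m\ge2m$. Hence $m=+\infty$. Thus every subset of $A$ of finite measure is null, and σ-finiteness gives $\mu(A)=0$. This says that $f_u\le f_v$ a.e., and Definition 1 gives $J_f(u)\le J_f(v)$. □

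The passage from (1) to $\mu(A)=0$ involves neither $f$ nor $J$. It is valid for any $u,v\in X$, any neighborhood $U$ of $u$ and any $A\in\mathcal F$, and so it also applies to strict minima.

THEOREM 2. *Suppose that $J$ is increasing and that $u$ is a strict local minimum of $J_f$. Then every $v\in X\setminus\{u\}$ satisfies*

$$f(t,u(t))<f(t,v(t))\ \text{ a.e. on }\{u\ne v\}\qquad\text{and}\qquad J_f(u)<J_f(v).$$

*In particular, $f_u\le f_v$ a.e. in $T$ and $\mu(\{f_u<f_v\})>0$.*

*Proof.* Let $U$ be a neighborhood of $u$ with $J_f>J_f(u)$ on $U\setminus\{u\}$. The set $D=\{u\ne v\}$ is measurable, as $E$ is separable, and $\mu(D)>0$. Let $A=D\cap\{f_v\le f_u\}$. For $B\in\mathcal F^+(A)$ we have $u_B\ne u$ and $J_f(u_B)\le J_f(u)$. So (1) holds, and $\mu(A)=0$. Thus $f_u<f_v$ a.e. on $D$, while $f_u=f_v$ a.e. off $D$.

Since $\mu(D)>0$, statement (1) fails with $D$ in place of $A$. Hence $u_B\in U\setminus\{u\}$ for some $B\in\mathcal F^+(D)$. The first part gives $f_{u_B}\le f_v$ a.e., and therefore $J_f(u)<J_f(u_B)\le J_f(v)$. □

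REMARK 1. The variations $u_B$ on subsets of $\{f_v<f_u\}$, and the fact that they lower $J_f$, are taken from [1]. The inequality $m\ge2m$ expresses the classical observation that one of two complementary pieces has at most half the measure of their union. That observation is iterated in [1, Lemma 1], with a reference to [4], and no novelty is claimed for it. Here it is applied once, to the infimum, so no recursion is needed.

The main saving comes from proving the conclusions in the opposite order. In [1], global minimality is proved first and then tested against a second competitor to obtain the pointwise inequality. Starting from an arbitrary $v$ removes that entire stage. In Theorem 2 it also removes the distinction between two cases made in [1]. Moreover, it shows that the pointwise inequality is strict almost everywhere on $\{u\ne v\}$, whereas [1] states strictness on some set of positive measure.

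REMARK 2. As observed in [1], the upper integral

$$J(\alpha)=\inf\Big\{\int_T\beta\,d\mu:\ \beta\in L^1(T),\ \beta\ge\alpha\text{ a.e.}\Big\}$$

is strictly increasing, so Theorem 1 applies to the integral functionals of [3]. Theorem 2 applies also to the essential supremum and the essential infimum.

REMARK 3. Non-atomicity enters only through $m\ge2m$, and it cannot be omitted. Suppose that a σ-finite measure $\mu$ has an atom $S$, so that $0<\mu(S)<+\infty$. Take $E=\mathbb R$ and give $X=\{0,1_S\}$ the discrete topology. This set is decomposable because $S$ is an atom. It satisfies (C) because $\mu(B)<\mu(S)$ forces $\mu(B\cap S)=0$. Let $f(t,x)=-x$ and let $J$ be the upper integral. Then $0$ is a strict local minimum of $J_f$, although $J_f(1_S)=-\mu(S)<0=J_f(0)$.
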